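\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Xmin}{\underline{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Speculative Verification: The Tradeoff Between Rounds and Samples in RL with a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the sample complexity of reinforcement learning (RL) with a generative model depends on the number of rounds in which samples may be requested. In a discounted MDP with $S$ states, $A$ actions and effective horizon $H$, finding with probability $1-\delta$ a policy that is $\varepsilon$-optimal at a given start state, using $R$ rounds, takes
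\[
\Theta\left(\frac{SAH^3}{\varepsilon^2}\left(\log\frac1\delta+\frac{\log(SA)}{R^3}\right)\right)
\]
samples. The bounds match up to absolute constants for every $R$, provided that $S$ is large, $2\le A\le S$, $H\ge\log^2S$ and $\varepsilon\le H/S$. Hence no algorithm with a bounded number of rounds improves on the nonadaptive plug-in approach by more than a constant factor. Obtaining the full benefit of adaptivity takes $\Theta(\log^{1/3}(SA))$ rounds, whereas bandits need only $\log^*$ many. The upper bound is information-theoretic. It rests on a technique we call speculative verification, which requests the samples that a long adaptive computation will need before that computation has been carried out.
\end{abstract}

\section{Introduction}

A generative model lets the learner choose where to sample after looking at earlier samples. The standard algorithms for this model make no use of that freedom: they sample every state-action pair equally often. \citet{zurek26} recently determined what such nonadaptive sampling can achieve. Its minimax sample complexity is $\Theta(SAH^3\varepsilon^{-2}\log(SA/\delta))$, and it is attained by planning in the empirical MDP. The lower bound against adaptive algorithms has only $\log(1/\delta)$ in place of $\log(SA/\delta)$ \citep{feng19}. With the nonadaptive rate known up to constants, one can ask what adaptivity is worth and how much of it is needed.

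The natural measure of adaptivity is the number of rounds $R$, since all requests in one round can be simulated in parallel. For bandits, each additional round replaces the logarithm of the number of arms by its own logarithm, so two rounds already give almost the whole benefit \citep{agarwal17,jin19}. We show that MDPs obey a different law, and we determine it up to constant factors.

Our first result is an $R$-round algorithm in which $\log(SA)$ is replaced by $\log(SA)/R^3$, for the task of finding a near-optimal policy from a given start state. With $O(\log^{1/3}(SA))$ rounds the logarithm of the problem size disappears from the leading term.

Our second result is a matching lower bound for every $R$. In particular, the discounted and span-based average-reward rates of \citet{zurek26} remain optimal when any fixed number of adaptive rounds is allowed.

Both proofs must deal with a feature that bandits lack. In an MDP, whether a state-action pair deserves more samples depends on the values of other states, which may themselves become clear only after several rounds. Our hard instances build long chains of such dependencies. \emph{Speculative verification} shows that these chains cannot be made any longer, because the information passed along a chain shrinks at every link.

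\section{Notation and Problem Setup}

Logarithms are natural unless a base is shown. The symbols $c,C,C_0,S_0$ denote absolute constants. Inequalities, squares and square roots of vectors are entrywise, and $x_+=\max\{x,0\}$. We write $\Ent$ for Shannon entropy, $\MI$ for mutual information, and $\Var_p[v]=pv^2-(pv)^2$.

\paragraph{Discounted MDPs}
An MDP has $S\ge2$ states, $A$ actions, a kernel $P$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and a start state $s_0$. Put $H=1/(1-\gamma)$ and $N=SA$. We often index state-action pairs by $j\in\{1,\dots,N\}$. Policies are stationary and may be randomized. For a policy $\pi$, the subscript in $P_\pi$ or $r_\pi$ denotes averaging over its action. Its value is $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$, and $V^\star=V^{\pi^\star}$ is the optimal value.

For a second kernel $\Phat$ we write $\Vhat^\pi,\Vhat^\star$ for the corresponding values. We write $\dhat^\pi_s\in\mathbb{R}^N$ for the discounted state-action occupancy of $\pi$ from $s$ under $\Phat$. It has total mass $H$, and $\dhat^\pi=\dhat^\pi_{s_0}$. The set of all $\dhat^\pi$ is a polytope \citep[Section 6.9]{puterman94}.

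\subsection{Sampling Model}

The learner knows everything except $P$. A query at $(s,a)$ returns an independent draw from $P(\cdot\mid s,a)$. In each of its rounds, an \emph{$R$-round algorithm with budget $T$} chooses how many queries to make at every pair, using only its internal randomness and the samples from earlier rounds. It never makes more than $T$ queries in total, and it ends by returning a policy $\widehat\pi$. Nonadaptive sampling is the case $R=1$, and $R=\infty$ means that rounds are unrestricted.

The algorithm is $(\varepsilon,\delta)$-correct if in every MDP it achieves $V^{\widehat\pi}(s_0)\ge V^\star(s_0)-\varepsilon$ with probability at least $1-\delta$. Let $\mathsf{N}_R=\mathsf{N}_R(S,A,H,\varepsilon,\delta)$ be the least budget of such an algorithm.

\section{Related Work}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\toprule
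Result & Rounds & Factor & Criterion & Reference\\ \midrule
Plug-in & $1$ & $\log(SA/\delta)$ & all states & \citet{zurek26}\\
\textbf{Upper bound} & $R$ & $\log\frac1\delta+\frac{\log(SA)}{R^3}$ & start state & \textbf{Theorem \ref{thm:upper}}\\ \midrule
Lower bound & $1$ & $\log(SA/\delta)$ & all states & \citet{zurek26}\\
Lower bound & $\infty$ & $\log(1/\delta)$ & all states & \citet{feng19}\\
\textbf{Lower bound} & $R$ & $\log\frac1\delta+\frac{\log(SA)}{R^3}$ & start state & \textbf{Theorem \ref{thm:lower}}\\
\bottomrule
\end{tabular}
\caption{\textbf{The factor multiplying $SAH^3/\varepsilon^2$}, up to constants and lower-order terms. A lower bound for a start state also holds for the all-state criterion.}
\label{tab}
\end{table}

\paragraph{Generative models}
The rate $SAH^3/\varepsilon^2$ was established up to logarithms, over increasing ranges of $\varepsilon$, by \citet{azar13}, \citet{agarwal20} and \citet{li24}. \citet{chen26} attain it without storing a model. These algorithms allocate samples uniformly. Table~\ref{tab} lists bounds that track the logarithmic factor. The closest work is \citet{zurek26}, which settles one round. We are not aware of earlier results on how this factor depends on $R$.

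\paragraph{Bandits}
Median elimination finds a near-optimal arm among $n$ with $O(n\varepsilon^{-2}\log(1/\delta))$ samples \citep{evendar06}, which is optimal \citep{mannor04}. With $R$ rounds the extra factor is about the $R$-fold iterated logarithm of $n$ \citep{agarwal17,jin19}.

\paragraph{Online RL}
When the learner observes trajectories, the number of batches needed for near-optimal regret has been studied up to logarithmic factors in the regret \citep{qiao22,zhang22}. \citet{johnson24} prove batch lower bounds under linear function approximation. \citet{zamir26} address the logarithmic factors in episodic regret.

\paragraph{Techniques}
We use minimax duality to pass to a Bayesian problem, as \citet{bubeck15} do for bandit optimization. The pinning lemma is due to \citet{montanari08} and \citet{raghavendra12}. Lemma~\ref{lem:variance} is a version of the total variance argument of \citet{azar13}, in the self-bounding style of \citet{zurek26}. The lower bound follows the general pattern of pointer chasing \citep{nisan93} and uses a simulation lemma of \citet{maurer07}.

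\section{Main Results}

\subsection{Discounted MDPs}

\begin{theorem}\label{thm:upper}
For all $R\ge1$, $\varepsilon\in(0,H]$ and $\delta\in(0,1/4]$,
\[
\mathsf{N}_R\le C\,\frac{SAH^3}{\varepsilon^2}\left(\log\frac1\delta+\frac{\log(SA)}{R^3}\right)+C\,\frac{SAH^2(S+\log A)}{\varepsilon}.
\]
\end{theorem}

The second term pays for a coarse model of the transitions. It is dominated by the first when $\varepsilon\le H/(S+\log A)$. The algorithm is obtained by solving a very large finite zero-sum game, so the theorem makes no claim about running time.

\subsection{Sample Complexity Lower Bounds}

\begin{theorem}\label{thm:lower}
Suppose that $S\ge S_0$, $2\le A\le S$, $H\ge\log^2S$, $\varepsilon\in(0,H/\log S]$ and $\delta\in(0,1/4]$. Then for every $R\in\{1,2,\dots,\infty\}$,
\[
\mathsf{N}_R\ge c\,\frac{SAH^3}{\varepsilon^2}\left(\log\frac1\delta+\frac{\log(SA)}{R^3}\right).
\]
\end{theorem}

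The condition on $H$ leaves time to travel from the start state through the instance. Two actions suffice. The theorems together give the tradeoff.

\begin{corollary}\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:lower}, if also $\varepsilon\le H/S$, then for every $R$,
\[
\mathsf{N}_R=\Theta\left(\frac{SAH^3}{\varepsilon^2}\left(\log\frac1\delta+\frac{\log(SA)}{R^3}\right)\right).
\]
In particular, for constant $\delta$, we have $\mathsf{N}_R=O(\mathsf{N}_\infty)$ if and only if $R=\Omega(\log^{1/3}(SA))$.
\end{corollary}

The lower bound carries over to the average-reward criterion.

\begin{corollary}\label{cor:avg}
Let $S,A,H,\delta$ be as in Theorem~\ref{thm:lower} and let $\varepsilon\le1/\log S$. Suppose that an $R$-round algorithm returns, with probability at least $1-\delta$, a policy with $\varepsilon$-optimal gain in every weakly communicating MDP whose optimal bias has span at most $H$. Then its budget is at least $c\,SAH\varepsilon^{-2}(\log(1/\delta)+R^{-3}\log(SA))$.
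\end{corollary}

\section{Proof Ideas}

\subsection{Where the Exponent Comes From}

Section~\ref{sec:decomp} reduces the problem to maximizing $\ip{\mu}{\theta}$ over a known set of nonnegative vectors $\mu$ of mass at most one. Each of the $N$ coordinates of $\theta$ can be sampled, and we scale so that the target error is a constant. With $KH^3/\varepsilon^2$ samples per coordinate, an overestimate of size $x$ occurs with frequency about $e^{-Kx^2}$. The maximizer seeks out these overestimates, which is why one round needs $K\approx\log N$.

With more rounds we can resample the coordinates that look suspicious, and penalize each one while we wait for its new samples. A coordinate waits for only about one of the $R$ rounds. On average we can therefore afford a penalty of size $R$, which takes care of all overestimates up to that size.

Larger overestimates have frequency $q\approx e^{-KR^2}$. We show that each round multiplies the number that can still do harm by $q^{\Omega(1)}$. They are gone after $R$ rounds if $q^{R}$ is polynomially small in $N$, that is, if $K\gtrsim\log(N)/R^3$.

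\subsection{Speculative Verification}

By duality we may assume a known prior, and call a coordinate suspicious when its posterior overestimate is large. The difficulty is that verifying some coordinates makes others suspicious, and this can continue for a long time.

We therefore keep a second estimate of every coordinate in reserve. When a coordinate comes under serious suspicion, we look at its reserve and continue as if the reserve were right. This costs no round. The reserve had no influence on the suspicion, so it is badly wrong with probability only $q$. If $h$ coordinates were treated this way, then verifying them in the next round yields only about $qh$ corrections.

A few corrections could in principle change the posterior of many coordinates. To prevent this, the first round measures a small random set of coordinates precisely. By the pinning lemma, a short message then changes only a few posterior marginals. Repeating the computation with the corrections thus raises little more than $qh$ new suspicions. The repetitions can be overlapped in time with the resampling of moderate errors, so the two numbers of rounds add.

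\subsection{Hard Instances}

The lower bound runs this accounting backwards. The instance has order $R$ blocks, each occupying a $1/R$ share of the horizon. In each block the right action is hidden among decoys whose samples happen to look just as good. This needs about $e^{KR^2}$ decoys per right action. The decoys resemble the many irrelevant actions until the block below has been solved, so they cannot be singled out early. For the decoys not to reveal the block below, that block must have $e^{\Theta(KR^2)}$ times as many nodes. The instance fits in $S$ states when $KR^3\lesssim\log S$.

A learner could also solve a constant fraction of every block in advance and try to pass this partial knowledge upward. Each block therefore consists of several levels with geometrically decreasing weights, across which partial knowledge dies out.

\section{Error Decomposition}\label{sec:decomp}

This section is deterministic. Let $\zeta\in(0,1/4]$, and let $\Phat$ be any kernel with
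\begin{equation}\label{eq:hell}
\sum_{s'}\Big(\sqrt{P_j(s')}-\sqrt{\Phat_j(s')}\Big)^2\le\frac{\zeta}{H}\qquad\text{for all }j.
\end{equation}
For $v\in\mathbb{R}^S$ put $e_v=\gamma|(P-\Phat)v|\in\mathbb{R}^N$. Negating $v$ or adding a constant to it does not change $e_v$.

\begin{lemma}\label{lem:variance}
Suppose that $v\in[0,B]^S$ and $c\in[0,\infty)^N$ satisfy $v\le c_\pi+\gamma\Phat_\pi v$. Then for every $s$ and every $\lambda\in(0,1]$,
\[
\ip{\dhat^\pi_s}{\gamma^2\Var_{\Phat}[v]}\le2B\ip{\dhat^\pi_s}{c}
\qquad\text{and}\qquad
\ip{\dhat^\pi_s}{e_v}\le\lambda\ip{\dhat^\pi_s}{c}+\frac{3\zeta B}{\lambda}.
\]
\end{lemma}
\begin{proof}
The hypothesis gives $v^2-(\gamma\Phat_\pi v)^2\le2Bc_\pi$, so $\gamma^2\Var_{\Phat_\pi}[v]\le\gamma\Phat_\pi v^2-v^2+2Bc_\pi$. Multiply by $(I-\gamma\Phat_\pi)^{-1}$. Since the variance under a mixture is at least the average of the variances, the first claim follows.

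For the second, fix $j$ and let $x=\sqrt{P_j}-\sqrt{\Phat_j}$, so that $P_j-\Phat_j=2x\sqrt{\Phat_j}+x^2$. Applying this to $v-\Phat_jv$ and using Cauchy--Schwarz gives
\[
e_v(j)\le2\sqrt{(\zeta/H)\,\gamma^2\Var_{\Phat_j}[v]}+\zeta B/H.
\]
Sum against $\dhat^\pi_s$, which has mass $H$. By Cauchy--Schwarz and the first claim, the sum is at most $2(2\zeta B\ip{\dhat^\pi_s}{c})^{1/2}+\zeta B$. The AM--GM inequality finishes the proof.
\end{proof}

Now let $W=\Vhat^\star$ and define
\[
b_{sa}=r(s,a)+\gamma P_{sa}W-W(s),\qquad\sigma_j=\big(\gamma^2\Var_{\Phat_j}[W]+H\big)^{1/2}.
\]
The next lemma shows that it is enough to maximize $\ip{\dhat^\pi}{b}$, in which only $b$ is unknown.

\begin{lemma}\label{lem:linear}
We have $\gamma^2\Var_{P_j}[W]\le2\sigma_j^2$ for all $j$. Every policy $\pi$ satisfies $\ip{\dhat^\pi}{\sigma}\le2H^{3/2}$ and
\[
V^\star(s_0)-V^\pi(s_0)\le4\ip{\dhat^{\pi^\star}-\dhat^\pi}{b}+524\,\zeta H.
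\]
\end{lemma}
\begin{proof}
With $x$ as above, $P_j\le2\Phat_j+2x^2$. Hence $\Var_{P_j}[W]\le2\Var_{\Phat_j}[W]+2\zeta H$, which gives the first claim. Lemma~\ref{lem:variance} with $v=H-W$, $B=H$ and $c=1$ gives $\ip{\dhat^\pi}{\sigma^2}\le3H^2$. The second claim follows by Cauchy--Schwarz.

For the third, let $\Delta_{sa}=V^\star(s)-r(s,a)-\gamma P_{sa}V^\star\ge0$ and $\Delta^\pi=\ip{\dhat^\pi}{\Delta}$. We apply Lemma~\ref{lem:variance} three more times.

First take $v=H-V^\star$, $B=H$, $c=1+e_{V^\star}$ and $\lambda=\sqrt\zeta\le1/2$. Rearranging gives $\ip{\dhat^\pi_s}{e_{V^\star}}\le\omega:=8\sqrt\zeta H$ for all $\pi$ and $s$. Since $\Vhat^\pi(s)-V^\star(s)=\ip{\dhat^\pi_s}{-\Delta+\gamma(\Phat-P)V^\star}$, the vector $E=V^\star-W$ has entries in $[-\omega,\omega]$.

Next take $v=E+\omega$, $B=2\omega$, $c=\Delta+e_{V^\star}+\omega/H$ and $\lambda=\sqrt\zeta$. The hypothesis holds because $W\ge r_\pi+\gamma\Phat_\pi W$. We obtain $\ip{\dhat^\pi}{e_E}\le\sqrt\zeta(\Delta^\pi+8\omega)\le\Delta^\pi/2+64\zeta H$. Moreover,
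\[
b_{sa}=-\Delta_{sa}+\big(E(s)-\gamma\Phat_{sa}E\big)+\gamma(\Phat_{sa}-P_{sa})E,
\]
and the middle term sums against $\dhat^\pi$ to $E(s_0)$. Therefore
\[
\big|\ip{\dhat^\pi}{b}-E(s_0)+\Delta^\pi\big|\le\Delta^\pi/2+64\zeta H.
\]
Using this for $\pi$ and for $\pi^\star$, which has $\Delta^{\pi^\star}=0$, gives $\Delta^\pi\le2\ip{\dhat^{\pi^\star}-\dhat^\pi}{b}+256\zeta H$.

Finally take $v=V^\star-V^\pi$, $B=H$, $c=\Delta+e_v$ and $\lambda=1/2$. This gives $\ip{\dhat^\pi}{e_v}\le\Delta^\pi+12\zeta H$, so $v(s_0)\le\ip{\dhat^\pi}{c}\le2\Delta^\pi+12\zeta H$. Substituting the bound on $\Delta^\pi$ completes the proof.
\end{proof}

\section{Speculative Verification}\label{sec:spec}

\subsection{A Query Game}

Fix integers $N\ge2$ and $k\ge1$, a number $\delta\in(0,1/4]$, and
\begin{equation}\label{eq:K}
K\ge C_0\max\{\log(1/\delta),\;k^{-6}\log(N/\delta)\},
\end{equation}
where $C_0$ is sufficiently large. Let $L=\lceil\log_2k^3\rceil$ and $q=4e^{-Kk^4}$. Note that $L+1\le3k$ and $4^L\le4k^6$.

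A \emph{table} has $N$ rows. Row $j$ consists of integers $X_{j0},\dots,X_{jL},Y_j$ from a fixed finite set. Reading $X_{j\ell}$ costs $4^\ell$, and reading the \emph{reserve} $Y_j$ costs $1$. We write $\theta_j=X_{jL}$, and $\Xmin_j$ for the smallest entry of row $j$. The reserve is \emph{bad} if $Y_j>\theta_j+2+k^2$. A distribution on tables is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] Any two entries of a row differ by at most $3k^3$, almost surely.
\item[(A2)] $\P(X_{j\ell}-\theta_j>2+x)\le4e^{-K4^\ell x^2}$ for all $j$, $\ell$ and $x\ge0$.
\item[(A3)] Given all other entries of the table, each $Y_j$ is bad with probability at most $q$.
\end{enumerate}

A strategy reads entries in rounds, and its first round is prescribed as follows. It reads every $X_{j0}$ and every $Y_j$. Let $M=\lceil N/k^9\rceil$. Independently for each $i=1,\dots,k^3$, it draws $m$ uniformly from $\{0,\dots,M-1\}$, draws $m$ independent uniform row indices, and reads $X_{j0},\dots,X_{jL}$ in those rows. These indices and entries form the $i$th set of \emph{pins} $\Pi_i$. The first round costs at most $2N+k^3(N/k^9)\cdot6k^6=8N$.

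\begin{proposition}\label{prop:game}
Let $\cK$ be a polytope of nonnegative vectors in $\mathbb{R}^N$ of mass at most one. There is a randomized strategy with the prescribed first round that uses at most $2k^2-1$ rounds, has cost at most $9N$, and outputs $\widehat\mu\in\cK$ with the following guarantee. Under every admissible distribution, with probability at least $1-4\delta$,
\begin{equation}\label{eq:goal}
\ip{\widehat\mu}{\theta}\ge\max_{\mu\in\cK}\ip{\mu}{\Xmin}-10.
\end{equation}
\end{proposition}

Consider the strategies that are deterministic given the pin indices, obey the limits on rounds and cost, and output an average of $k^3$ vertices of $\cK$. There are finitely many of them. The admissible distributions form a compact convex set, since (A1)--(A3) are linear constraints, and the probability of \eqref{eq:goal} is linear in the distribution. By the minimax theorem it suffices to find a good strategy for each admissible distribution separately. We fix one such distribution for the rest of the section.

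\subsection{The Strategy}

Row $j$ has $L+1$ \emph{alarms}, namely $(j,\ell)$ for $0\le\ell<L$, and $(j,*)$. The \emph{answer} to $(j,\ell)$ is $X_{j,\ell+1}$, and the answer to $(j,*)$ is $\theta_j$. Each alarm $\alpha$ watches a quantity $u_\alpha\in[0,3k^3]$:
\[
u_{j\ell}=(X_{j\ell}-\theta_j-3)_+,\qquad u_{j*}=\max_{\ell}\big(X_{j\ell}-\theta_j-3-k^22^{-\ell}\big)_+.
\]
We have $\int_a^\infty4e^{-bx^2}dx\le e^{-ba^2}$ for $a\ge1$ and $b\ge2$, so (A2) gives
\begin{equation}\label{eq:means}
\E u_{j\ell}\le e^{-K4^\ell},\qquad\E u_{j*}\le\sum_{\ell}e^{-K4^\ell-Kk^4}\le e^{-Kk^4}.
\end{equation}

The strategy simulates $G=k^2$ \emph{observers} for $k^3$ \emph{steps}. The steps are grouped into $k^2$ \emph{phases} of $k$ steps each. For a step $i$, let $i^-$ be the last step of the preceding phase, with $i^-=0$ in the first phase. We recursively define the set $\cU_{i,g}$ of alarms raised up to step $i$ by observers $1,\dots,g$. It is empty if $i=0$ or $g=0$. The \emph{view} $\cV_{i,g}$ of observer $g$ at step $i$ consists of:
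\begin{enumerate}
\item[(a)] all entries $X_{j0}$, and the pins $\Pi_1,\dots,\Pi_i$;
\item[(b)] the sets $\cU_{i',g'}$ for $i'<i$ and $g'\le g$;
\item[(c)] the answers to the alarms in $\cU_{i^-,g}$;
\item[(d)] the reserve $Y_j$, for each $(j,*)\in\cU_{i-1,g}$;
\item[(e)] for each $(j,*)\in\cU_{i-1,g-1}$, whether $Y_j$ is bad and, if so, the value $\theta_j$.
\end{enumerate}
Thus each observer sees corrections for the reserves used by the observers before it. With $\eta_g=\delta(1+g/G)$, set
\[
\cU_{i,g}=\cU_{i-1,g}\cup\cU_{i,g-1}\cup\{\alpha:\E[u_\alpha\mid\cV_{i,g}]>\eta_g\}.
\]
The view $\cV_{i,g}$ determines every $\cV_{i',g'}$ with $i'\le i$ and $g'\le g$, and so it determines $\cU_{i,g}$.

\begin{lemma}\label{lem:schedule}
All views can be computed in $2k^2-1$ rounds, reading only answers to raised alarms after the first round.
\end{lemma}
\begin{proof}
In round $p+g$, read the answers to the alarms in $\cU_{pk,g}$. We show by induction on $p+g$ that observer $g$ can be simulated through phase $p$ after round $p+g-1$. Items (a) and (d) were read in the first round. Item (c) needs the answers for $\cU_{(p-1)k,g}$, and item (e) needs only answers for $\cU_{pk,g-1}$. Each of these sets is empty or was served in round $p+g-1$. The last case is $p=g=k^2$.
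\end{proof}

\subsection{The Number of New Alarms}

Let $D_{i,g}=\cU_{i,g}\setminus(\cU_{i-1,g}\cup\cU_{i,g-1})$. Then
\begin{equation}\label{eq:union}
\cU_{i,g}=\cU_{i,g-1}\cup\bigcup_{i'\le i}D_{i',g}.
\end{equation}
Let $B_{i,g}$ be the set of alarms $(j,*)\in D_{i,g}$ for which $Y_j$ is bad. Put $f_{i,g}=\sum_{i'\le i}\E|D_{i',g}|$ and $f_g=f_{k^3,g}$.

\begin{lemma}\label{lem:reserve}
$\E|B_{i,g}|\le q\,\E|D_{i,g}|$.
\end{lemma}
\begin{proof}
Suppose that $(j,*)\in D_{i,g}$. Then $(j,*)\notin\cU_{i-1,g}$, so no view $\cV_{i',g'}$ with $i'\le i$ and $g'\le g$ refers to $Y_j$. By induction on $i'$, changing $Y_j$ leaves all these views unchanged. Hence the event $(j,*)\in D_{i,g}$ is determined by the pin indices and the entries other than $Y_j$. Now apply (A3).
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:contract}
Let $\varrho=e^{-Kk^4/2}$. For $g\ge2$ we have $f_g\le\varrho(f_{g-1}+1)$. Consequently $f_g\le3kN\varrho^{g-1}+2\varrho$ for all $g$.
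\end{lemma}
\begin{proof}
Fix $i$. Let $U$ and $U'$ be the views $\cV_{i,g-1}$ and $\cV_{i,g}$ with the newest pins $\Pi_i$ left out. We first bound $\Ent(U'\mid U)$.

Attach a symbol to each alarm $\alpha$. The symbol is blank unless $\alpha\in D_{i',g}\cup B_{i',g-1}$ for some $i'<i$. In that case it records the step $i'<i$ with $\alpha\in D_{i',g}$, if there is one, and the differences between $X_{j0}$ and the other entries of the row of $\alpha$. By \eqref{eq:union}, $U$ and the symbols determine $U'$. By (A1), there are at most $Q=k^3(6k^3+1)^{L+1}$ nonblank symbols. By Lemma~\ref{lem:reserve}, the expected number of alarms with a nonblank symbol is at most $f_{i-1,g}+qf_{g-1}$.

A symbol that is nonblank with probability $p$ has entropy at most $p\log(eQ/p)$, which is at most $p\log(Q/z)+z$ for every $z>0$. Take $z=q/(3kN)$. Then $\log(Q/z)\le2Kk^6$ by \eqref{eq:K}, and summing over the at most $3kN$ alarms gives
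\[
\Ent(U'\mid U)\le2Kk^6(f_{i-1,g}+a),\qquad a:=q(f_{g-1}+1).
\]

If $\alpha\in D_{i,g}$, then $\E[u_\alpha\mid U',\Pi_i]>\eta_g$ and $\E[u_\alpha\mid U,\Pi_i]\le\eta_{g-1}$, so the two conditional means differ by more than $\delta/k^2$. Apply the pinning lemma (Lemma~\ref{lem:pin}) with $x_j=(X_{j0},\dots,X_{jL})$, once for each of the at most $3k$ kinds of alarm. By Markov's inequality,
\[
\E|D_{i,g}|\le3k\cdot\frac{k^4}{\delta^2}\cdot\frac{(3k^3)^2}{2}\cdot k^9\,\Ent(U'\mid U)\le\Gamma(f_{i-1,g}+a),\qquad\Gamma:=\frac{27Kk^{26}}{\delta^2}.
\]
Thus $f_{i,g}+a\le(1+\Gamma)(f_{i-1,g}+a)$, and so $f_g\le(1+\Gamma)^{k^3}a$. By \eqref{eq:K} we have $\log(1+\Gamma)\le Kk/4$, whence $(1+\Gamma)^{k^3}q\le4e^{-3Kk^4/4}\le\varrho$. The last claim follows from $f_1\le3kN$ and $\varrho\le1/2$.
\end{proof}

\begin{lemma}\label{lem:cost}
With probability at least $1-2\delta$, the answers to all raised alarms cost at most $N$ in total, and $B_{i,G}=\emptyset$ for all $i$.
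\end{lemma}
\begin{proof}
For each $\alpha$, the sequence $\E[u_\alpha\mid\cV_{i,1}]$ is a nonnegative martingale in $i$. By Doob's inequality, observer $1$ ever raises $\alpha$ with probability at most $\E u_\alpha/\delta$. Every answer costs at most $4k^6$. By \eqref{eq:means} and Lemma~\ref{lem:contract}, the expected total cost is at most
\[
\frac N\delta\Big(\sum_{\ell\ge0}4^{\ell+1}e^{-K4^\ell}+4k^6e^{-Kk^4}\Big)+20k^9N\varrho\le\delta N.
\]
By Lemmas~\ref{lem:reserve} and~\ref{lem:contract}, and since $q\le\varrho$,
\[
\sum_i\E|B_{i,G}|\le\varrho f_G\le3kNe^{-Kk^6/2}+2\varrho^2\le\delta.
\]
Both final inequalities use \eqref{eq:K}. Apply Markov's inequality to each.
\end{proof}

\subsection{Proof of Proposition \ref{prop:game}}

At each step $i$, the last observer forms a lower estimate $y_i$ of $\theta$. For each row $j$ there are four cases.
\begin{enumerate}
\item If $(j,*)\in\cU_{i^-,G}$, let $y_{ij}=\theta_j$.
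\item If $(j,*)\in\cU_{i-1,G}\setminus\cU_{i^-,G}$, let $y_{ij}=\theta_j$ when item (e) reports that $Y_j$ is bad, and $y_{ij}=Y_j-2-k^2$ otherwise.
\item If $(j,*)\in\cU_{i,G}\setminus\cU_{i-1,G}$, let $y_{ij}=X_{j0}-3k^3$.
\item If $(j,*)\notin\cU_{i,G}$, let $\ell\le L$ be least with $(j,\ell)\notin\cU_{i^-,G}$. Then $X_{j\ell}$ is in the view. Let $y_{ij}=X_{j\ell}-3-k^22^{-\ell}$ if $(j,\ell)\in\cU_{i,G}$, and $y_{ij}=X_{j\ell}-3$ otherwise.
\end{enumerate}
Let $\mu_i$ be a vertex of $\cK$ maximizing $\ip{\cdot}{y_i}$, with ties broken by a fixed rule. It is a function of $\cV_{i,G}$. The output is $\widehat\mu=k^{-3}\sum_i\mu_i$. If the answers would ever cost more than $N$, the strategy instead stops and outputs an arbitrary vertex. We analyze the process without this cutoff, which is the same on the event of Lemma~\ref{lem:cost}.

\paragraph{The estimates are rarely too high.}
On the event of Lemma~\ref{lem:cost} we have $y_{ij}\le\theta_j$ in cases 1--3. For case 2 this is because, by \eqref{eq:union}, an unreported bad reserve would lie in some $B_{i',G}$. In case 4, $(y_{ij}-\theta_j)_+$ is zero or is at most $u_\alpha$ for an alarm $\alpha\notin\cU_{i,G}$ determined by the view. Its conditional mean given $\cV_{i,G}$ is therefore at most $\eta_G=2\delta$. So the average over $i$ of $\sum_j\mu_{ij}(y_{ij}-\theta_j)_+$, with the sum restricted to case 4, has mean at most $2\delta$. By Markov's inequality and Lemma~\ref{lem:cost}, with probability at least $1-4\delta$,
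\begin{equation}\label{eq:valid}
\ip{\widehat\mu}{\theta}\ge k^{-3}\sum_i\ip{\mu_i}{y_i}-1.
\end{equation}

\paragraph{The estimates are not too low on average.}
Fix $j$. We have $y_{ij}\ge\Xmin_j-3$, apart from three kinds of extra loss. Case 2 loses at most $k^2$, on at most $k$ steps. Case 3 loses at most $3k^3$, on at most one step. For each $\ell$, case 4 loses $k^22^{-\ell}$, and only during the phase in which $(j,\ell)$ first enters $\cU_{\cdot,G}$. These losses total at most $k^3+3k^3+2k^3$, so $k^{-3}\sum_iy_{ij}\ge\Xmin_j-9$. Hence every $\mu\in\cK$ satisfies
\[
k^{-3}\sum_i\ip{\mu_i}{y_i}\ge k^{-3}\sum_i\ip{\mu}{y_i}\ge\ip{\mu}{\Xmin}-9.
\]
Together with \eqref{eq:valid}, this proves \eqref{eq:goal}. \qed

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We give an algorithm with failure probability $7\delta$. Replacing $\delta$ by $\delta/7$ then changes only $C$. Let $k$ be the largest integer with $2k^2-1\le R$ and $k^6\log(1/\delta)\le\log(N/\delta)$, and let $K=C_0k^{-6}\log(N/\delta)$. Then \eqref{eq:K} holds. By maximality, either $8k^2>R$ or $64k^6\log(1/\delta)>\log(N/\delta)$, so
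\begin{equation}\label{eq:Kbound}
K\le C\big(\log(1/\delta)+R^{-3}\log N\big).
\end{equation}
Set $\varepsilon_0=\varepsilon/112$, $\zeta=\varepsilon/(1048H)$ and
\[
n_0=\left\lceil\frac{2H(S+\log(N/\delta))}{\zeta}\right\rceil,\qquad
n_1=\left\lceil K\left(\frac{16H^3}{\varepsilon_0^2}+\frac{2k^3H^2}{\varepsilon_0}\right)\right\rceil.
\]

In the first round, draw $n_0$ samples per pair and let $\Phat$ be their empirical kernel. By Lemma~\ref{lem:hell}, \eqref{eq:hell} holds with probability at least $1-\delta$. Condition on such a $\Phat$, and define
\[
z_j=\frac{\sigma_j\varepsilon_0}{2H^{3/2}},\qquad\vartheta_j=\frac{b_j}{z_j},\qquad\mu^\pi_j=\frac{\dhat^\pi_jz_j}{\varepsilon_0}.
\]
By Lemma~\ref{lem:linear}, the vectors $\mu^\pi$ form a known polytope $\cK$ as in Proposition~\ref{prop:game}. Also $\ip{\dhat^\pi}{b}=\varepsilon_0\ip{\mu^\pi}{\vartheta}$.

A fresh sample $s'$ at $j=(s,a)$ gives the unbiased estimate $(r(s,a)+\gamma W(s')-W(s))/z_j$ of $\vartheta_j$. Its variance is at most $8H^3/\varepsilon_0^2$, and its range is at most $2H^2/\varepsilon_0$ because $\sigma_j\ge\sqrt H$. Let $\widetilde X_{j\ell}$ and $\widetilde Y_j$ be averages of $4^\ell n_1$ and $n_1$ such estimates, all using disjoint samples. Lemma~\ref{lem:tails} gives
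\begin{equation}\label{eq:subg}
\P(|\widetilde X_{j\ell}-\vartheta_j|\ge x)\le2e^{-K4^\ell x^2}\qquad\text{for }0\le x\le k^3,
\end{equation}
and $\widetilde Y_j$ obeys the bound for $\ell=0$. Round these averages down to form a table. Run the strategy of Proposition~\ref{prop:game} on it, drawing the samples for an entry when it is read, and return a policy $\widehat\pi$ with $\mu^{\widehat\pi}=\widehat\mu$.

The first round of the strategy does not depend on $\cK$, so its samples can be requested together with those for $\Phat$. The algorithm thus uses at most $R$ rounds and $N(n_0+9n_1)$ samples. By \eqref{eq:Kbound}, $Kk^3\le C_0\log(N/\delta)$ and $\varepsilon\le H$, this is within the claimed budget.

Let $\mathcal E$ be the event that $|\widetilde X_{j\ell}-\vartheta_j|<k^32^{-\ell}$ and $|\widetilde Y_j-\vartheta_j|<k^3$ for all $j,\ell$. It fails with probability at most $2N(L+2)e^{-Kk^6}\le\delta$. Given $\mathcal E$, the averages are still independent, \eqref{eq:subg} holds for all $x\ge0$ with $4$ in place of $2$, and $\vartheta_j-2<\theta_j<\vartheta_j+1$. So the conditional distribution of the table is admissible, and \eqref{eq:goal} fails with conditional probability at most $4\delta$.

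The same tails give $\E[(\vartheta_j-\Xmin_j-2)_+\mid\mathcal E]\le e^{-K}+\sum_\ell e^{-K4^\ell}\le\delta$. Hence $\ip{\mu^{\pi^\star}}{\Xmin}\ge\ip{\mu^{\pi^\star}}{\vartheta}-3$ except with conditional probability $\delta$. When all these events hold,
\[
\ip{\widehat\mu}{\vartheta}\ge\ip{\widehat\mu}{\theta}-1\ge\ip{\mu^{\pi^\star}}{\Xmin}-11\ge\ip{\mu^{\pi^\star}}{\vartheta}-14.
\]
Lemma~\ref{lem:linear} now gives $V^\star(s_0)-V^{\widehat\pi}(s_0)\le56\varepsilon_0+524\zeta H=\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Proposition~\ref{prop:delta} gives the term with $\log(1/\delta)$. If $\log S\ge2^{21}(2R+2)^3$, then Proposition~\ref{prop:rounds} gives the other term, since $\log(SA)\le2\log S$. Otherwise $R^{-3}\log(SA)$ is at most an absolute constant, and the first term suffices.
\end{proof}

Corollary~\ref{cor:tight} is immediate from the two theorems.

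\begin{proof}[Proof of Corollary \ref{cor:avg}]
Given a discounted MDP, let $P'$ move to $s_0$ with probability $1-\gamma$ and follow $P$ otherwise. A query to $P'$ can be simulated by one query to $P$. The new MDP is weakly communicating, since $s_0$ is reached from every state under every policy. A policy $\pi$ has gain $V^\pi(s_0)/H$, and the optimal bias is $V^\star$ up to a constant, so its span is at most $H$. Apply Theorem~\ref{thm:lower} with accuracy $\varepsilon H$.
\end{proof}

\section{Conclusion}

With $R$ rounds of access to a generative model, the logarithm of the problem size enters the sample complexity as $\log(SA)/R^3$. Our bounds leave three questions open. We do not know whether the lower-order term of Theorem~\ref{thm:upper} can be removed, which would extend the characterization to larger $\varepsilon$. We do not know whether a polynomial-time algorithm can attain the exponent $3$. Finally, when $A$ is much larger than any power of $S$, the tradeoff should move toward the one for bandits, and we have not determined how.

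\appendix

\section{Auxiliary Lemmas}

Besides the inequalities of Chernoff and Hoeffding, we use the following standard tail bounds \citep{boucheron13}.

\begin{lemma}\label{lem:tails}
The mean of $n$ i.i.d.\ variables with variance at most $v$ and range at most $B$ deviates from its expectation by $x$ or more with probability at most $2\exp(-nx^2/(2v+2Bx/3))$. A binomial variable with mean $m$ is at least $x$ with probability at most $(em/x)^x$.
\end{lemma}

\begin{lemma}\label{lem:hell}
Let $\widehat p$ be the empirical distribution of $n$ draws from a distribution $p$ on $S$ points. With probability at least $1-\delta$, $\sum_s(\sqrt{p(s)}-\sqrt{\widehat p(s)})^2\le2(S+\log(1/\delta))/n$.
\end{lemma}
\begin{proof}
The left side is at most $\mathrm{KL}(\widehat p\,\|\,p)$. \citet{agrawal20} shows that $\E\exp(\lambda n\,\mathrm{KL}(\widehat p\,\|\,p))\le(1-\lambda)^{-(S-1)}$ for $0\le\lambda<1$. Take $\lambda=1/2$ and apply Markov's inequality.
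\end{proof}

The next lemma is the pinning lemma \citep{montanari08,raghavendra12}, in the form we need.

\begin{lemma}\label{lem:pin}
Let $x_1,\dots,x_N,U,U'$ be finitely valued random variables, with $U$ a function of $U'$. Independently draw $m$ uniformly from $\{0,\dots,M-1\}$ and $j_1,j_2,\dots$ uniformly from $\{1,\dots,N\}$. Let $\Pi=(j_s,x_{j_s})_{s\le m}$. If $u_j\in[0,B]$ is a function of $x_j$ for each $j$, then
\[
\sum_j\E\big(\E[u_j\mid U',\Pi]-\E[u_j\mid U,\Pi]\big)^2\le\frac{B^2}{2}\cdot\frac NM\,\Ent(U'\mid U).
\]
\end{lemma}
\begin{proof}
By Pinsker's inequality, the $j$th term is at most $\frac{B^2}2\MI(x_j;U'\mid U,\Pi)$. By the chain rule,
\[
\Ent(U'\mid U)\ge\MI\big((j_s,x_{j_s})_{s\le M};U'\mid U\big)=\sum_{m=0}^{M-1}\frac1N\sum_j\MI\big(x_j;U'\mid U,(j_s,x_{j_s})_{s\le m}\big).
\]
The right side equals $\frac MN\sum_j\MI(x_j;U'\mid U,\Pi)$.
\end{proof}

The last lemma is a form of a result of \citet{maurer07}. A \emph{source} gives a random answer, from a finite set, to each of a sequence of requests. For a history $h$ of requests and answers, let $p(h)$ be the probability of those answers when those requests are made.

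\begin{lemma}\label{lem:sim}
Let $p_0,p_1$ be two sources. Let $\psi(h)\in[0,1]$ be the minimum of $p_1(h')/p_0(h')$ over all prefixes $h'$ of $h$, including the empty one, and put $\psi(h)=0$ if $p_0(h)=0$. There is a simulator with access to a hidden bit $b$ that behaves exactly as $p_b$. For every $h$, it produces $h$ without having looked at $b$ with probability $\psi(h)p_0(h)$.
\end{lemma}
\begin{proof}
Suppose the history is $h$ and the next request is $x$. If the simulator has not yet looked at $b$, it draws an answer $y$ according to $p_0$ and returns it with probability $\psi(hxy)/\psi(h)$. In every other case it looks at $b$ and returns $y$ with probability proportional to $p_b(hxy)-\psi(hxy)p_0(hxy)\ge0$.

By induction, the first branch produces $hxy$ with probability $\psi(hxy)p_0(hxy)$. The second branch is therefore entered with probability $p_b(h)-\sum_y\psi(hxy)p_0(hxy)$, which is exactly its normalizing constant. So $hxy$ has total probability $p_b(hxy)$.
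\end{proof}

\section{Lower Bound for \boldmath$R$ Rounds}

Notation in this appendix is independent of Section~\ref{sec:spec}. Let $J=2R+2$.

\begin{proposition}\label{prop:rounds}
Under the assumptions of Theorem~\ref{thm:lower}, if $\log S\ge2^{21}J^3$, then
\[
\mathsf{N}_R>2^{-40}\,\frac{SAH^3\log S}{J^3\varepsilon^2}.
\]
\end{proposition}

\subsection{Notation}

Let $I$ be the least integer with $8^I\ge128J$. The instance has levels $0,1,\dots,D$, where $D=JI$. Levels $1,\dots,D$ are divided into $J$ \emph{blocks} of $I$ consecutive levels. Whenever a level $\ell\ge1$ is under discussion, $i\in\{1,\dots,I\}$ is its position in its block, counted upward. Define
\[
w_i=\frac{2^{-i}}{8J},\qquad\rho_i=16^{1-i},\qquad t_i=\frac{w_i\log S}{4},\qquad a_i=\Big\lfloor\frac{t_i}{3i}\Big\rfloor,\qquad k_i=\frac{a_i}{\rho_i},
\]
and let $k_*=\max_ik_i$, $\beta=e^{-a_I/2}$ and $g=32\varepsilon/H$. The weights $w_i$ of all $D$ levels sum to at most $1/8$. The choice of $I$ gives $\rho_I\le w_I$. Since $g\le32/\log S\le1/(16J)$, we also have $\rho_ig\le w_i$ for all $i$.

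We have $J\le(\log S)^{1/3}$ and $2^I\le11J^{1/3}$. For $S\ge S_0$ it follows that
\begin{equation}\label{eq:sizes}
D\le(\log S)^{0.4},\quad\frac1{w_i}\le\log S,\quad\frac1{\rho_i}\le\log S,\quad k_*\le\log^2S,\quad a_i\ge a_I\ge\sqrt{\log S},\quad\beta\ge S^{-1/256}.
\end{equation}
Below, $o(1)$ refers to $S\to\infty$, uniformly in the other parameters. We will use the three inequalities
\begin{equation}\label{eq:three}
\binom{k_i}{a_i}\le\Big(\frac e{\rho_i}\Big)^{a_i}\le e^{t_i},\qquad
t_iw_ik_i\ge\frac{w_i^3\log^2S}{96\,i\rho_i}\ge\frac{\log^2S}{2^{19}J^3}\ge4\log S,\qquad
(8k_*)^D\beta\le\frac{\rho_I}{16}.
\end{equation}

\subsection{Construction}

\paragraph{States}
Level $\ell$ has $n_\ell$ \emph{nodes}. These numbers are powers of two with $n_D\in[S^{1/4}/2,S^{1/4}]$ and $n_{\ell-1}/n_\ell\in[e^{7t_i},e^{8t_i}]$, so that $n_\ell\le\sqrt S$ for all $\ell$. At level $\ell\ge1$, the nodes are the roots of complete binary trees of equal depth. The total number of leaves at that level is the power of two in $(w_iS/2,w_iS]$. The start state is the root of a complete binary tree whose leaves are the nodes of level $D$. At an internal state of any tree, the first action moves left and the others move right. There are also absorbing states $\top$ and $\bot$, and the reward is $1$ at $\top$ and $0$ elsewhere. This uses fewer than $S$ states, and we pad with copies of $\bot$.

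An \emph{option} is a leaf at some level $\ell\ge1$ together with an action. Level $\ell$ has $M_\ell\ge w_iSA/2$ options, and each of its nodes has $m_\ell=M_\ell/n_\ell\ge w_i\sqrt S$ of them. Each option has $k_i$ \emph{slots}, and each slot points to a node of level $\ell-1$. We call these pointers the \emph{wiring}.

\paragraph{Types}
Given the wiring, we generate a random instance from the top down. One uniformly random node of level $D$ is \emph{good}. For $\ell=D,\dots,1$ we do the following.
\begin{enumerate}
\item Each option is independently a \emph{decoy} with probability $\lambda_\ell=e^{4t_i}/m_\ell\le1/2$, and is \emph{plain} otherwise.
\item At each good node, one uniformly random option has its type changed to \emph{planted}.
\item A planted option has all its slots \emph{marked}. A decoy has a uniformly random set of $a_i$ marked slots, and a plain option has none.
\item A node of level $\ell-1$ is good if and only if a marked slot points to it.
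\end{enumerate}

\paragraph{Transitions}
A node of level $0$ moves to $\top$ with probability $1$ if it is good and $1-g$ if it is not, and otherwise moves to $\bot$. An option exits its leaf with probability $1/(w_iH)\le1$ and otherwise stays there. On exit, it follows a uniformly random slot with probability $(1-w_i)z$ and otherwise moves to $\bot$. Here $z=1-\rho_ig$ for a decoy with $i<I$, and $z=1$ in all other cases.

Plain and planted options thus produce samples with the same law. For $i=I$ so do decoys. For $i<I$, the $\chi^2$ divergence of a plain sample from a decoy sample is at most
\[
\chi_i:=\frac1{w_iH}\cdot\frac{(\rho_ig)^2}{w_i/2}=\frac{2\rho_i^2g^2}{w_i^2H}.
\]
We call an option with $i<I$ \emph{heavy} once more than $t_i/\chi_i$ of its samples have been requested. Options with $i=I$ are never heavy.

Call an instance \emph{sound} if every option has at most $w_ik_i$ unmarked slots that point to good nodes.

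\begin{lemma}\label{lem:wiring}
For every wiring and every level, the fraction of good nodes is at most $\beta$, except with probability $1/S$. Moreover, there is a wiring for which the instance is sound with probability at least $0.9$ and the following hold at every level $\ell\ge1$. Let $Q$ be any set containing a fraction $\kappa$ of the nodes of level $\ell-1$.
\begin{enumerate}
\item[(W1)] At most a fraction $2k_i\kappa$ of the options have a slot pointing into $Q$.
\item[(W2)] If $\kappa\le\rho_i/8$, then at most a fraction $\beta$ of the options have more than $a_i$ slots pointing into $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Chernoff's bound, level $\ell$ has at most $2n_\ell e^{4t_i}$ decoys, except with probability $1/S$. The fraction of good nodes at level $\ell-1$ is then at most $3k_ie^{-3t_i}\le e^{-2t_i}\le\beta$. At level $D$ it is $1/n_D\le\beta$.

Now choose all pointers independently and uniformly. It suffices to show that soundness, (W1) and (W2) each hold with probability $1-o(1)$.

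For soundness, condition on the types, the marks and the pointers of marked slots. The remaining pointers are still independent and uniform. If the bound $e^{-2t_i}$ above holds, then by Lemma~\ref{lem:tails} and \eqref{eq:three}, a given option violates soundness with probability at most $(e^{1-2t_i}/w_i)^{w_ik_i}\le e^{-t_iw_ik_i}\le S^{-4}$. There are at most $S^2$ options.

For (W1), the number of slots pointing to a given node has mean $k_iM_\ell/n_{\ell-1}\ge w_i\sqrt S$. By Chernoff's bound, with probability $1-o(1)$ it is at most twice its mean at every node.

For (W2), fix $Q$. Each option independently has more than $a_i$ slots pointing into $Q$ with probability at most $(e/8)^{a_i}\le\beta^2$. So at least $\beta M_\ell$ options do with probability at most $(e\beta)^{\beta M_\ell}\le e^{-\beta M_\ell}$. By \eqref{eq:sizes}, $\beta M_\ell\ge S^{0.9}$, and there are at most $2^{\sqrt S}$ sets $Q$.
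\end{proof}

We fix such a wiring from now on.

\subsection{Decoder}

\begin{lemma}\label{lem:decoder}
In a sound instance, a policy that is $\varepsilon$-optimal at $s_0$ reaches the good node of level $D$ with probability at least $2/3$.
\end{lemma}
\begin{proof}
The law of the time spent in a level does not depend on the policy. So the value of a node $v$ is a factor depending only on its level, times a normalized value $U^\pi(v)\le1$. At level $0$ the normalized value is $1$ or $1-g$. At a higher level it is a convex combination, over the options of $v$, of $z$ times the average of $U^\pi$ over the slots. Writing $\nu^\pi(v)$ for the probability of reaching a node $v$ of level $D$, we have
\[
V^\pi(s_0)=\Phi H\sum_v\nu^\pi(v)U^\pi(v),\qquad
\Phi\ge\gamma^{1+(D+1)\log_2S}\prod_{\ell=1}^D\frac{1-w_i}{1+w_i/\gamma}\ge\frac14\Big(1-\frac38\Big)\ge\frac18.
\]
Here the exponent of $\gamma$ is at most $\log^2S\le H$.

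Following planted options gives normalized value $1$ at every good node. We claim that every other node of level $\ell$ has $U^\pi\le1-g_\ell$, where $g_0=g$ and $g_\ell=g_{\ell-1}-2w_ig$. Such a node has no planted option. Consider one of its options, and suppose that a fraction $f$ of its slots point to good nodes. By induction, the average over its slots is at most $x=1-(1-f)g_{\ell-1}$, and $1-g\le x\le1-g_{\ell-1}+fg$.

A plain option has $f\le w_i$, and a decoy with $i=I$ has $f\le\rho_I+w_I\le2w_I$. A decoy with $i<I$ has $f\le\rho_i+w_i$ and value at most
\[
(1-\rho_ig)x\le x-\rho_ig(1-g)\le1-g_{\ell-1}+w_ig+\rho_ig^2\le1-g_\ell.
\]
This proves the claim. Since $g_D\ge3g/4$, the suboptimality of $\pi$ is at least $\frac H8\cdot\frac{3g}4=3\varepsilon$ times its probability of missing the good node.
\end{proof}

\subsection{Eliminating Levels}

The \emph{bit} of a node says whether it is good. An \emph{$\ell$-learner} acts in rounds $0,1,\dots,R$. In each round it simultaneously requests samples from options above level $\ell$ and the bits of some nodes of level $\ell$. At the end it names a node of level $D$.

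An $R$-round algorithm gives a $0$-learner. This learner requests all bits of level $0$ in round $0$, after which it can simulate every transition other than those of options. It names the node of level $D$ that the returned policy is most likely to reach.

From an $(\ell-1)$-learner we build an $\ell$-learner. Replace each request for the bit of a node by \emph{probes} of all slots pointing to that node, where a probe reports whether the slot is marked. A node $v$ of level $\ell$ is now a source that answers, in each round, the sample requests and probes for its options. Given the bits of level $\ell$ these sources are independent, and the law of each depends only on its own bit. The $\ell$-learner runs an independent simulator from Lemma~\ref{lem:sim} for each $v$, and requests the bit of $v$ when that simulator first needs it. Whether a simulator needs its bit is decided before any bit of the current round is seen, so no round is added.

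The simulation is exact. The resulting $D$-learner runs all the earlier learners inside it, and the execution of each has the same law as on a random instance. We work on this common probability space.

Let $\kappa_\ell(\tau)$ be the fraction of bits of level $\ell$ that the $\ell$-learner has requested up to round $\tau$, with $\kappa_\ell(-1)=0$. An option is \emph{touched} once one of its slots has been probed. It is \emph{exposed} at round $\tau$ in either of two cases:
\begin{itemize}
\item it was touched before round $\tau$;
\item it is first touched in round $\tau$, and after the requests of that round it is heavy or has more than $a_i$ probed slots.
\end{itemize}
An exposed option stays exposed. Let $\varphi_\ell(\tau)$ be the fraction of options of level $\ell$ exposed at round $\tau$, and let $\varphi_v(\tau)$ be the same fraction among the options of a node $v$.

\begin{lemma}\label{lem:elim}
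With probability $1-o(1)$, we have $\kappa_\ell(\tau)\le2\varphi_\ell(\tau)+3\beta$ for all $\ell\ge1$ and $0\le\tau\le R$.
\end{lemma}
\begin{proof}
Fix $\ell$, drop the subscripts of $m,\lambda,t,a,k,\chi$, and run the $\ell$-learner on a random instance.

\emph{One node.} Consider a node $v$ that is not good. Condition on all randomness outside its source, so that the requests to $v$ are determined by its earlier answers. Its options are independent, and each is a decoy with probability $\lambda$ and plain otherwise. Call this the null law. Let $L_j(\tau)$ be the likelihood ratio, planted against null, of the answers about option $j$ up to round $\tau$. The likelihood ratio $p_1/p_0$ of the history of $v$ is
\[
Z_v(\tau)=\frac1m\sum_jL_j(\tau).
\]
While $j$ is untouched we have $L_j\le1/(1-\lambda)\le2$, because planted and plain options have the same sample law.

Fix $\tau$. If $j$ is not exposed at round $\tau$, let $\widetilde L_j=L_j(\tau)$. Otherwise let $\widetilde L_j$ be the value of $L_j$ just before the round in which $j$ was first touched. With $\Xi_v(\tau)=\frac1m\sum_j\widetilde L_j-1$, we have
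\begin{equation}\label{eq:Z}
1-Z_v(\tau)\le2\varphi_v(\tau)+|\Xi_v(\tau)|.
\end{equation}

The requests of a round are determined by earlier answers, so $\widetilde L_j$ is $L_j$ evaluated at a stopping time. Up to that time at most $a$ slots of $j$ are probed, so the planted law is absolutely continuous with respect to the null law, and the stopped process is a martingale with mean one. Under the null law the options remain independent given any history. Hence in each round the increments for different options are conditionally independent, and the $\widetilde L_j$ are uncorrelated.

Let $\E_j$ denote expectation when $j$ is planted and the other options are null. Then $\E\widetilde L_j^2=\E_j\widetilde L_j$. If $j$ is untouched at the stopping time, then $\widetilde L_j\le2$. Otherwise $j$ is not heavy and has at most $a$ probed slots. A decoy has all these slots marked with probability at least $1/\binom ka$. Therefore $\widetilde L_j\le\lambda^{-1}\binom ka\Lambda$, where $\Lambda$ is the likelihood ratio of the samples of $j$, plain against decoy.

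For $i=I$ we have $\Lambda=1$. For $i<I$, each further sample multiplies $\Lambda$ by a factor whose mean under $\E_j$ is at most $1+\chi$, and at most $t/\chi$ samples are involved. By optional stopping, $\Lambda$ contributes at most $e^t$ in expectation. Using \eqref{eq:three},
\[
\E\,\Xi_v(\tau)^2\le\frac{2+\lambda^{-1}e^{2t}}m\le2e^{-2t},\qquad\text{so}\qquad\E|\Xi_v(\tau)|\le2e^{-t}\le2\beta^6.
\]

\emph{All nodes.} By Markov's inequality, except with probability $J\beta^5$,
\begin{equation}\label{eq:Xi}
\frac1{n_\ell}\sum_{v\text{ not good}}\ \sum_{\tau=0}^R|\Xi_v(\tau)|\le\beta.
\end{equation}
Condition on the bits of level $\ell$, on everything above that level, on the internal randomness of the $(\ell-1)$-learner, and on the histories of all nodes of level $\ell$ up to round $\tau$. The probability of these histories, together with any given set of requested bits, is a product over nodes. So the events that the various bits have been requested are conditionally independent. For a node that is not good, Lemma~\ref{lem:sim} and \eqref{eq:Z} show that this event has conditional probability
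\[
\max_{\tau'\le\tau}\big(1-Z_v(\tau')\big)_+\le2\varphi_v(\tau)+\sum_{\tau'\le\tau}|\Xi_v(\tau')|.
\]
By Hoeffding's inequality, $\kappa_\ell(\tau)$ exceeds its conditional mean by more than $\beta$ with probability at most $e^{-2\beta^2n_\ell}$. The good nodes contribute at most $\beta$, by Lemma~\ref{lem:wiring}. Together with \eqref{eq:Xi}, this proves the claim for level $\ell$, except with probability $J\beta^5+(R+1)e^{-2\beta^2n_\ell}+1/S$. By \eqref{eq:sizes}, the sum over levels is $o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rounds}}

Suppose that an $(\varepsilon,1/4)$-correct $R$-round algorithm has budget $T\le2^{-40}SAH^3\log S/(J^3\varepsilon^2)$. By Lemmas~\ref{lem:wiring} and~\ref{lem:decoder}, its $D$-learner names the good node with probability at least $0.9\cdot3/4$. We show that on the event of Lemma~\ref{lem:elim} this learner requests very few bits. The argument on that event is deterministic.

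Call a block \emph{intact} if the algorithm requests at most $2T/J$ samples from its options over the whole execution. At least $J/2=R+1$ blocks are intact. At a level of an intact block with $i<I$, the fraction of heavy options is at most
\begin{equation}\label{eq:heavy}
\frac{2T}{J}\cdot\frac{\chi_i}{M_\ell t_i}\le\frac{32\,T\rho_i^2g^2}{Jw_i^4SAH\log S}=2^{21}\rho_i\,\frac{TJ^3g^2}{SAH\log S}\le\frac{\rho_{i+1}}{32},
\end{equation}
where we used $\rho_i/w_i^4=2^{16}J^4$.

Let $\beta_\ell=(8k_*)^\ell\beta$, and call level $\ell$ \emph{quiet} at round $\tau$ if $\kappa_\ell(\tau)\le\beta_\ell$. Exposed options are touched, so (W1) and Lemma~\ref{lem:elim} give $\kappa_\ell(\tau)\le4k_*\kappa_{\ell-1}(\tau)+3\beta$. Hence every level above a quiet level is quiet.

We claim that if the level just below an intact block is quiet at round $\tau-1$, then the top level of that block is quiet at round $\tau$. All levels of the block are quiet at round $\tau-1$. We go up through them, maintaining that $i=1$ or $\kappa_{\ell-1}(\tau)\le\rho_i/8$.

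At level $\ell$, (W1) shows that at most a fraction $2k_*\beta_{\ell-1}$ of the options were touched before round $\tau$. At most a fraction $\beta$ have more than $a_i$ probed slots. This follows from (W2) if $i>1$, and from $a_1=k_1$ if $i=1$. For $i<I$, Lemma~\ref{lem:elim}, \eqref{eq:heavy} and \eqref{eq:three} therefore give
\[
\kappa_\ell(\tau)\le4k_*\beta_{\ell-1}+5\beta+\frac{\rho_{i+1}}{16}\le\beta_\ell+\frac{\rho_{i+1}}{16}\le\frac{\rho_{i+1}}8,
\]
which is what the next level needs. For $i=I$ there are no heavy options, so the same calculation gives $\kappa_\ell(\tau)\le\beta_\ell$. This proves the claim.

Every level is quiet at round $-1$. Applying the claim to $R+1$ intact blocks in increasing order, with $\tau=0,\dots,R$, gives $\kappa_D(R)\le\beta_D\le1/100$.

So with probability $1-o(1)$ the $D$-learner requests at most $n_D/100$ bits, and it has no other access to the instance. Compare it with the run that uses the same internal randomness but is told that every requested node is not good. If the learner succeeds within $n_D/100$ requests, then the good node is among the first $n_D/100$ requests of that run, or is its output. The good node is uniform, so the success probability is at most $1/100+1/n_D+o(1)$. This is a contradiction for $S\ge S_0$. \qed

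\section{Lower Bound for Unrestricted Rounds}

For completeness we adapt the bandit argument of \citet{mannor04} to a single start state.

\begin{proposition}\label{prop:delta}
Under the assumptions of Theorem~\ref{thm:lower}, $\mathsf{N}_\infty\ge c\,SAH^3\varepsilon^{-2}\log(1/\delta)$.
\end{proposition}
\begin{proof}
Let $s_0$ be the root of a complete binary tree with between $S/8$ and $S/4$ leaves, and let $\top,\bot$ and the rewards be as before. There are at least $SA/8$ options. Option $j$ exits its leaf with probability $1/H$. It then moves to $\top$ with probability $z_j$ and to $\bot$ otherwise. If $\nu_j^\pi$ is the probability that $\pi$ exits through $j$, then $V^\pi(s_0)=\Phi H\sum_j\nu^\pi_jz_j$, where $\Phi\ge\gamma^{\log_2S}\gamma/(1+\gamma)\ge1/12$.

Let $g=36\varepsilon/H\le1/8$. In the base instance, $z_1=\frac12+g$ and all other $z_j$ equal $\frac12$. For $j\ne1$, instance $j$ changes $z_j$ to $\frac12+2g$. An $\varepsilon$-optimal policy has $\nu^\pi_1\ge2/3$ in the base instance and $\nu_1^\pi\le1/3$ in instance $j$.

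Let $\mathrm{kl}$ denote the divergence between Bernoulli laws, and let $T_j$ be the expected number of samples of option $j$ in the base instance. By the chain rule and data processing,
\[
T_j\cdot\frac{22g^2}{H}\ge\frac{T_j}H\,\mathrm{kl}\Big(\frac12,\frac12+2g\Big)\ge\mathrm{kl}(1-\delta,\delta)\ge\frac13\log\frac1\delta.
\]
Summing over $j\ne1$ completes the proof.
\end{proof}

\end{document}
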